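# Minimax Data Requirements for Pointwise Feasibility of Gaussian Process-based Safety Filters with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter that combines a Control Barrier Function (CBF) with Gaussian Process (GP) regression is useful only where it is feasible. Castañeda et al. characterized feasibility for a given dataset, and suggested that it should need less than persistently exciting data. We determine how much less, in the worst case. We assume that the $m$ inputs lie in a ball, the model error has bounded kernel norm, the true CBF constraint has a positive margin, and any state-input pair can be measured with Gaussian noise. For Matérn kernels, we prove a lower bound on the number of measurements that holds for every method. An adaptive procedure attains it up to a logarithm, using locally trained GPs. The bound is a sum of two terms, and $m$ enters only the term that grows more slowly as the margin shrinks. In contrast, a data distribution fixed in advance must excite all input directions in every small cell of the state space when noise is present. For the squared exponential kernel the saving almost disappears: at fixed confidence, no method beats uniform excitation by more than a doubly logarithmic factor.

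## I. Introduction

### A. Motivation

The GP-CBF-CLF-SOCP of Castañeda, Choi, Zhang, Tomlin and Sreenath [1] replaces an unknown CBF constraint by a chance constraint learned from data. The main theorem of [1] decides whether this program is feasible at a given state. In particular, one well-characterized input direction can be enough. The authors therefore expected safety to require less than persistency of excitation, and left the minimal requirements on the data open.

The difficulty is that the useful direction is unknown and varies with the state. Finding it seems to require the very excitation that one hopes to avoid. We show that *finding* a safe direction and *verifying* it take place at two different spatial resolutions. The gap between these resolutions determines how much data can be saved.

### B. Related Work

Later work keeps the program feasible by sampling along a safe direction that is known initially [2], or selects the most relevant points of an existing dataset [3]. Capone et al. [4] explore optimistically whenever the filter is infeasible. They use the margin assumption adopted here, and bound the number of samples through the maximum information gain. Li et al. [5] give bounds of that type for contextual Bayesian optimization, uniformly over contexts. The lower bound of [6] for learning dynamics reduces to the scalar bounds of [7]. To our knowledge, none of these results determines how the number of inputs interacts with the dependence on the state.

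Two special cases are understood. For scalar functions, Matérn lower bounds follow by hiding a bump [7], [8], and the first term of our Theorem 1 is that argument. The scalar rate with $(\ln R/\ln\ln R)^n$, which appears in Theorem 5, was obtained for the squared exponential kernel on spheres in [9]. Without a state, the problem is a linear bandit on a ball, whose cost is quadratic in $m$ with or without adaptivity [10], [11]. Maiti et al. [11] also obtain a polynomial gain from adaptivity on a union of balls, by screening the balls cheaply before learning one of them.

Our procedure combines the find-then-verify principle [12], the adaptive partitions of Birman and Solomyak [13], and barycentric spanners [14]. The coarser of our two resolutions is the classical one of adaptive approximation [13], [15]. Our lower bounds use Assouad's method [16].

### C. Contributions

Let $n$ be the state dimension, $\eta$ the norm bound, $\varepsilon$ the margin and $\sigma^2$ the noise variance. For a Matérn kernel of smoothness $\nu$, set

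$$R=\frac{\eta}{\varepsilon},\qquad \tau=\frac{\sigma^2}{\varepsilon^2},\qquad K_{\rm f}=R^{n/\nu},\qquad K_{\rm c}=R^{2n/(2\nu+n)}. \tag{1}$$

The subscripts stand for fine and coarse. Note that $K_{\rm c}/K_{\rm f}\to0$ as $R\to\infty$, and that $K_{\rm c}\le R^2$ in every dimension. Under the assumptions of Section II, with failure probability $1/R$, we prove the following worst-case numbers of measurements. The constants depend only on $n$ and the kernel.

| Goal | Sampling | Measurements |
|---|---|---|
| Safety | adaptive | $\Theta\big((1+\tau\ln R)K_{\rm f}+m(1+\tau m)K_{\rm c}\big)$ |
| Identification | adaptive | $\Omega(m\tau K_{\rm f}\ln R)$ |
| Safety or identification | non-adaptive | $\Theta\big(m(1+\tau(m+\ln R))K_{\rm f}\big)$ |

The first two rows confirm the expectation of [1] for adaptive sampling and give its limit. The third shows that no data distribution fixed in advance achieves the saving. For the squared exponential kernel, we show that even adaptive sampling makes safety nearly as costly as identification.

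## II. Background

### A. Control Barrier Functions under Model Uncertainty

Consider $\dot x=f(x)+g(x)u$, with $x\in\mathcal X=[-1,1]^n$ and $u\in\mathcal U=\{u\in\mathbb R^m:|u|\le1\}$. Here $|\cdot|$ is the Euclidean norm. The program in [1] has no input bound, but its confidence bound [1, Thm. 1] is stated for a bounded set of inputs.

For a CBF $B$ with comparison function $\gamma$, the *true CBF constraint* is

$$\Gamma(x,u):=a(x)+b(x)^Tu\ge0,\qquad a=L_fB+\gamma(B),\quad b=(L_gB)^T. \tag{2}$$

Every smooth pair $(a,b)$ comes from a plant: take $B(x)=e_1^Tx$, $f=(a-\gamma(B))e_1$ and $g=e_1b^T$. We therefore identify plants with pairs $(a,b)$.

A nominal model provides known functions $\tilde a,\tilde b$. The model error is

$$\Delta_B(x,u)=\Phi(x)^Ty,\qquad \Phi=(a-\tilde a,\;b-\tilde b),\qquad y=(1,u).$$

Let $k$ be a kernel on $\mathcal X$, and let $\|\cdot\|_k$ be the norm of its Reproducing Kernel Hilbert Space (RKHS). For vector functions, put $\|\Psi\|_k^2=\sum_i\|\Psi_i\|_k^2$. We assume that $\tilde a$ is continuous and $\|\tilde b\|_k\le\eta$.

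**Definition 1.** A plant is *admissible* if $\|\Phi\|_k\le\eta$ and
$$\max_{u\in\mathcal U}\Gamma(x,u)=a(x)+|b(x)|\ge\varepsilon\quad\text{for all }x\in\mathcal X.$$

### B. Data Collection Procedures

A *procedure with budget $N$* knows $k,\eta,\varepsilon,\sigma$ and the nominal model. At each step $t\le N$, it chooses $(x_t,u_t)\in\mathcal X\times\mathcal U$ from its earlier observations and a random seed. It then observes

$$z_t=\Delta_B(x_t,u_t)+\xi_t,$$

where the $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma\ge0$. The procedure is *non-adaptive* if the pairs $(x_t,u_t)$ depend only on the seed.

**Definition 2.** Let $0<\delta\le1/20$.

- A procedure *achieves safety* if it returns $\pi:\mathcal X\to\mathcal U$ such that, for every admissible plant, with probability at least $1-\delta$, $\Gamma(x,\pi(x))\ge0$ for all $x$.
- It *achieves identification* if it returns $\hat\Phi$ with $\sup_{\mathcal X}|\hat\Phi-\Phi|\le\varepsilon/2$ in the same sense.

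Identification implies safety. Indeed, if $|\hat b-b|\le\varepsilon/2$, then a unit vector $u$ maximizing $\hat b^Tu$ gives $\Gamma\ge a+|b|-\varepsilon\ge0$.

*Conventions.* The positive constants $c,C,C_i,R_0$ depend only on $n$ and $k$, and never on $m$. We always assume $R\ge R_0$. Upper bounds hold for every nominal model as above. Lower bounds are proved for the zero nominal model, $\tilde a=0$ and $\tilde b=0$.

## III. Gaussian Process Regression

### A. The Chance Constraint

As in [1], we use the Affine Dot Product kernel, here $k(x,x')\,y^Ty'$. Let $\mu_B$ and $\sigma_B$ be the posterior mean and standard deviation given data $(x_j,y_j,z_j)_{j\le d}$ and a noise parameter $\sigma_0>0$. The only hard constraint of the GP-CBF-CLF-SOCP is

$$\tilde a(x)+\tilde b(x)^Tu+\mu_B(x,u)-\beta\sigma_B(x,u)\ge0. \tag{3}$$

**Remark 1.** Suppose that, for every admissible plant, with probability at least $1-\delta$, constraint (3) has a solution in $\mathcal U$ at every state and $|\mu_B-\Delta_B|\le\beta\sigma_B$ holds. Then solving the program achieves safety. Our lower bounds therefore apply to every choice of $\beta$, $\sigma_0$ and data selection rule.

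We will use two standard facts. For $\alpha\in\mathbb R^d$, define

$$\varrho(\alpha)=\sup_{\|\Psi\|_k\le1}\Big|\Psi(x)^Ty-\sum_j\alpha_j\Psi(x_j)^Ty_j\Big|.$$

**Lemma 1.** We have $\sigma_B^2(x,u)=\min_\alpha\{\varrho(\alpha)^2+\sigma_0^2|\alpha|^2\}$. If $\|\Phi\|_k\le\eta$ and the vector $\xi$ of measurement errors satisfies $|\xi|\le\sigma_0\eta$, then $|\mu_B-\Delta_B|\le2\eta\sigma_B$ everywhere.

*Proof.* Let $G$ be the Gram matrix, $k_*$ the vector of covariances with the query, and $k_{**}$ the prior variance. Then $\varrho(\alpha)^2=k_{**}-2\alpha^Tk_*+\alpha^TG\alpha$. The minimizer is $\alpha_*=(G+\sigma_0^2I)^{-1}k_*$, the minimum is $\sigma_B^2$, and $\mu_B=\alpha_*^Tz$. Hence $|\mu_B-\Delta_B|\le\eta\varrho(\alpha_*)+|\alpha_*||\xi|\le2\eta\sigma_B$. ∎

### B. Local Approximation for Matérn Kernels

Except in Section VI-B, $k$ is a Matérn kernel of smoothness $\nu>0$. Its RKHS is the Sobolev space $H^s(\mathcal X)$ with $s=\nu+n/2$, up to equivalence of norms [17].

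Let $\mathcal P$ be the space of polynomials of total degree less than $s$, and let $D=\dim\mathcal P$. Fix $D$ nodes in $\mathcal X$ at which interpolation from $\mathcal P$ is uniquely solvable, and let $\Lambda$ be their Lebesgue constant. The *cubes of level $j$* are the $2^{jn}$ closed dyadic subcubes of $\mathcal X$. Each cube $Q$ carries a scaled copy of the nodes, with interpolation operator $\Pi_Q$. Write $\operatorname{err}_Q(\Psi)=\sup_Q|\Psi-\Pi_Q\Psi|$.

**Lemma 2.** For every vector function $\Psi$, with any number of components, and every $j\ge0$,

$$\sum_{Q\text{ of level }j}\operatorname{err}_Q(\Psi)^2\le C_1^2\,4^{-j\nu}\|\Psi\|_k^2. \tag{4}$$

*Proof.* Let $|\cdot|_{s,Q}$ be the Sobolev–Slobodeckij seminorm of order $s$. For scalar $\psi$, the Bramble–Hilbert lemma states that $\inf_{p\in\mathcal P}\|\psi-p\|_{H^s(\mathcal X)}\le C|\psi|_{s,\mathcal X}$, also for fractional $s$ [18]. Since $s>n/2$ and $\Pi_Q$ reproduces $\mathcal P$, the Sobolev embedding and scaling give $\operatorname{err}_Q(\psi)\le C2^{-j\nu}|\psi|_{s,Q}$. Moreover, $\sum_Q|\psi|_{s,Q}^2\le|\psi|_{s,\mathcal X}^2$. Now square, and sum over cubes and components. ∎

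## IV. Proposed Data Collection Procedure

The procedure looks for safe directions on large cubes and verifies them on small ones. Set

$$D_1=D(D+1),\qquad L=\ln(R/\delta),\qquad \beta=2\eta,\qquad \sigma_0=\frac{\varepsilon}{16\eta\sqrt{D_1}}.$$

For a sufficiently large constant $C_2$, set

$$T_1=\lceil1+C_2\tau(m+L)\rceil,\qquad T_2=\lceil1+C_2\tau L\rceil.$$

Let $J\ge0$ be the least integer such that

$$\sqrt2\,(1+D_1)\,C_12^{-J\nu}\le\frac{\varepsilon}{16\eta}. \tag{5}$$

Then $2^{Jn}\le CK_{\rm f}$. There are two subroutines.

**Excite$(Q)$.** At each node of $Q$, measure each of the inputs $0,\pm e_1,\dots,\pm e_m$ exactly $T_1$ times. Estimate the first component of $\Phi$ by the average at $u=0$. Estimate the others by half the difference of the averages at $\pm e_i$. The errors are independent centered Gaussians of variance at most $\sigma^2/T_1$. Adding $\tilde b$ gives estimates of $b$ at the nodes. Let $\hat b_Q\in\mathcal P^m$ interpolate them, and define the candidate feedback

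$$\pi_Q(x)=\frac{\hat b_Q(x)}{\max\{|\hat b_Q(x)|,\varepsilon/2\}}\in\mathcal U.$$

**Verify$(S,Q)$**, for a cube $S\subseteq Q$ of level $J$. Put $y(x)=(1,\pi_Q(x))$. The values of $\pi_Q$ lie in the span of the $D$ nodal estimates. So $y(x)$ stays in a subspace of dimension at most $D+1$, however large $m$ is. It follows that the functionals

$$F_x:\mathcal P^{m+1}\to\mathbb R,\qquad F_x(p)=p(x)^Ty(x),\qquad x\in S,$$

span a space of dimension $d\le D_1$. Choose $x^1,\dots,x^d\in S$ maximizing $|\det(F_{x^1},\dots,F_{x^d})|$ in a basis of that space. The maximum exists by continuity. By Cramer's rule,

$$F_x=\sum_{j=1}^d\alpha_j(x)F_{x^j},\qquad|\alpha_j(x)|\le1,\qquad x\in S. \tag{6}$$

Measure each pair $(x^j,\pi_Q(x^j))$ exactly $T_2$ times, and train a GP on the $d$ averages alone. The call *passes* if, for this GP, $u=\pi_Q(x)$ satisfies (3) at every $x\in S$.

---

**Excite-and-Verify:**

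1. Start with the partition $\{\mathcal X\}$ and call Excite$(\mathcal X)$.
2. For each cube $S$ of level $J$ in turn:
   - Call Verify$(S,Q)$, where $Q$ is the member of the current partition that contains $S$.
   - If the call passes, assign its GP and the feedback $\pi_Q$ to $S$ permanently.
   - Otherwise, replace $Q$ by its $2^n$ children, call Excite on each child, and try $S$ again.
3. Abort if a cube of level $J$ would be split or the budget would be exceeded.

---

At run time, the controller imposes (3) with the GP assigned to a cube containing the current state. This is the program of [1] with three changes: the input is bounded, the training data are local, and $\beta,\sigma_0$ take the values above.

## V. Analysis of the Data Requirements

### A. Necessary Condition

Our lower bounds for safety use one family of plants. Let $\varphi_1,\dots,\varphi_K:\mathcal X\to[0,1]$ satisfy $\sum_i\varphi_i\le1$, and suppose $\varphi_i(\bar x_i)=1$ at some points $\bar x_i$. Let $\omega:\mathcal X\to[1,W]$ be a weight. For $v_1,\dots,v_K\in\mathbb R^m$, define

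$$a=\varepsilon\omega\Big(10-16\sum_i\varphi_i^2\Big),\qquad b=8\varepsilon\omega\sum_i\varphi_iv_i. \tag{7}$$

Call $v=(v_i)$ *regular* if $7/8\le|v_i|\le9/8$ for all $i$. For regular $v$, put $\varphi_*=\max_i\varphi_i$. Then

$$\sum_i\varphi_i^2\le\varphi_*,\qquad\Big|\sum_i\varphi_iv_i\Big|\ge\tfrac78\varphi_*-\tfrac98(1-\varphi_*)=2\varphi_*-\tfrac98.$$

Hence $a+|b|\ge\varepsilon\omega\ge\varepsilon$ on all of $\mathcal X$. On the other hand,

$$\Gamma(\bar x_i,u)\ge0\iff v_i^Tu\ge3/4. \tag{8}$$

The drift does not depend on $v$, so $K$ directions must be learned through the input alone.

**Lemma 3.** Suppose that $\|(a,b)\|_k\le\eta$ in (7) for all regular $v$. Let $P_V$ be the orthogonal projection onto a subspace $V\subseteq\mathbb R^m$ of dimension $r\ge1$. There is a distribution of $v$ under which every procedure that achieves safety satisfies

$$\mathbb E\sum_t\sum_i\varphi_i(x_t)^2|P_Vu_t|^2\ge\frac{\tau r^2K}{2560\,W^2}, \tag{9}$$

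$$\mathbb E\,\#\Big\{t:\sum_i\varphi_i(x_t)>0\Big\}\ge\frac{r^2K}{5120\,(r+2\ln(20K))}. \tag{10}$$

*Proof.* See Appendix. ∎

**Theorem 1 (Necessary number of measurements).** For a Matérn kernel and the zero nominal model, every procedure that achieves safety has budget

$$N\ge c\Big[\big(1+\tau\ln\tfrac1\delta\big)K_{\rm f}+m(1+\tau m)K_{\rm c}\Big]. \tag{11}$$

Every procedure that achieves identification has $N\ge c\,m\tau K_{\rm f}\ln\frac1\delta$.

*Proof.* See Appendix. ∎

The two terms of (11) correspond to two ways of spending the norm $\eta$. A plant can hide one narrow defect in any of about $K_{\rm f}$ places, so all of them must be inspected. It can also have unrelated safe directions in about $K_{\rm c}$ places at once, so all of these directions must be learned. The next result shows that, up to a logarithm, there is no other obstruction.

### B. Sufficient Condition

**Theorem 2 (Sufficient number of measurements).** For a Matérn kernel, run Excite-and-Verify with budget

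$$N=\Big\lceil C\big[(1+\tau L)K_{\rm f}+m(1+\tau(m+L))K_{\rm c}\big]\Big\rceil. \tag{12}$$

For every admissible plant, with probability at least $1-\delta$, it does not abort and the following hold.

1. Constraint (3) has a solution in $\mathcal U$ at every $x\in\mathcal X$. Every solution satisfies the true constraint (2).
2. Each stored GP has at most $D_1$ training points, independently of $m$ and $\varepsilon$.
3. At most $Cm(1+\tau(m+L))K_{\rm c}$ measurements are taken at pairs that violate (2).

*Proof.* We analyze the procedure without its budget limit, and show that the limit is not reached.

*Step 1: Noise.* Call an excitation *accurate* if every nodal error vector has norm at most $\varepsilon/(16\Lambda)$. Call a verification accurate if each average has error at most $\varepsilon/(16D_1)$. A centered Gaussian vector $w\in\mathbb R^r$ with covariance at most $I$ satisfies

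$$\mathbb P(|w|>\sqrt r+t)\le e^{-t^2/2}. \tag{13}$$

There are at most $4\cdot2^{Jn}$ calls, and each uses fresh noise. By (13), if $C_2$ is large, each call is inaccurate with conditional probability at most $\delta/(4\cdot2^{Jn})$. So all calls are accurate with probability at least $1-\delta$. We work on this event.

In every verification, $|\xi|\le\varepsilon/(16\sqrt{D_1})=\sigma_0\eta$. Lemma 1 then gives

$$|\mu_B-\Delta_B|\le\beta\sigma_B. \tag{14}$$

Thus (3) implies (2) for every GP that the procedure trains.

*Step 2: The variance along the candidate is small.* Consider Verify$(S,Q)$. Let $x\in S$ and $\|\Psi\|_k\le1$. By (6), the expression

$$\Psi(x)^Ty(x)-\sum_j\alpha_j(x)\Psi(x^j)^Ty(x^j)$$

does not change when $\Psi$ is replaced by $\Psi-\Pi_S\Psi$. Since $|y|\le\sqrt2$, its absolute value is at most $\sqrt2(1+D_1)\operatorname{err}_S(\Psi)$. By (4) and (5), this is at most $\varepsilon/(16\eta)$. Lemma 1 now gives

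$$\sigma_B^2(x,\pi_Q(x))\le\Big(\frac{\varepsilon}{16\eta}\Big)^2+\sigma_0^2D_1=2\Big(\frac{\varepsilon}{16\eta}\Big)^2.$$

Hence $\beta\sigma_B(x,\pi_Q(x))\le\varepsilon/4$. By (14), the call passes whenever $\Gamma(x,\pi_Q(x))\ge\varepsilon/2$ on $S$.

*Step 3: Only rough cubes are split.* Call $Q$ *rough* if $\operatorname{err}_Q(b)>\varepsilon/8$. If $Q$ is not rough, then $|\hat b_Q-b|\le\varepsilon/8+\varepsilon/16$ on $Q$. The inequality $2t^2/\varepsilon\ge t-\varepsilon/8$ shows that $\hat b_Q^T\pi_Q\ge|\hat b_Q|-\varepsilon/8$. Therefore, on $Q$,

$$\Gamma(x,\pi_Q(x))\ge a+|b|-2|\hat b_Q-b|-\varepsilon/8\ge\varepsilon/2.$$

By Step 2, such a cube is never split. Since $\|b\|_k\le2\eta$, (4) and (5) show that no cube of level $J$ is rough. So every $S$ eventually passes, which proves claims 1 and 2.

*Step 4: Counting.* By (4), level $j$ contains at most

$$\min\{2^{jn},\;256\,C_1^2R^24^{-j\nu}\}$$

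rough cubes. Use the first bound when $2^j\le R^{1/s}$, and the second otherwise. Since $2-2\nu/s=n/s$, both geometric sums are at most $CR^{n/s}=CK_{\rm c}$.

Each failed verification splits a different rough cube. Hence there are at most $CK_{\rm c}$ failed verifications and at most $CK_{\rm c}$ excitations. There are exactly $2^{Jn}$ passed verifications. An excitation takes $D(2m+1)T_1$ measurements, and a verification takes at most $D_1T_2$. The total is within (12).

Finally, every pair measured in a passed verification satisfies (3), and hence (2). This proves claim 3. ∎

The resulting data are far from persistently exciting when $m>D$. In the interior of all but $CK_{\rm c}$ of the $2^{Jn}$ small cubes, the measured inputs span at most $D$ dimensions.

### C. Necessary and Sufficient Condition

**Theorem 3.** For a Matérn kernel, let $N^*$ be the least budget that achieves safety, in the worst case over the nominal models of Section II. The bounds (11) and (12) determine $N^*$ within a factor $CL$. If $\sigma=0$ or $\delta=1/R$, then

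$$N^*=\Theta\big((1+\tau\ln R)K_{\rm f}+m(1+\tau m)K_{\rm c}\big).$$

*Proof.* The first claim and the case $\sigma=0$ follow by comparing (11) with (12). If $\delta=1/R$, then $L=2\ln R$ and $LK_{\rm c}\le CK_{\rm f}$. The one unmatched term of (12) then satisfies

$$\tau mLK_{\rm c}\le\tau(m^2+L^2)K_{\rm c}\le\tau m^2K_{\rm c}+C\tau LK_{\rm f}.\qquad∎$$

In these two cases, $m$ inputs cost no more than one input, up to a constant, whenever $m^2\le K_{\rm f}/K_{\rm c}$.

## VI. When Uniform Excitation Is Nearly Optimal

The saving in Theorem 3 relies on adaptivity and on the kernel. We now examine each in turn.

### A. Data Distributions Fixed in Advance

**Theorem 4.** For a Matérn kernel and the zero nominal model, $\mathcal X$ can be divided into at least $cK_{\rm f}$ congruent cubes with the following property. For every non-adaptive procedure that achieves safety, and the interior $S$ of any of these cubes, the excitation matrix

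$$A_S=\mathbb E\sum_{t:\,x_t\in S}u_tu_t^T$$

has $r$-th smallest eigenvalue

$$\lambda_r(A_S)\ge c\,\tau\big(r+\ln\tfrac1\delta\big),\qquad r=1,\dots,m. \tag{15}$$

Such a procedure has $N\ge c\,m\big(1+\tau(m+\ln\frac1\delta)\big)K_{\rm f}$. Conversely, a non-adaptive procedure achieves identification with $N\le Cm(1+\tau(m+L))K_{\rm f}$.

*Proof.* See Appendix. ∎

For $\sigma>0$, (15) is persistency of excitation in every small cube. So a condition on the data distribution that guarantees safety without it must depend on the plant or on the observations.

### B. The Squared Exponential Kernel

**Theorem 5.** Let $k(x,x')=\exp(-|x-x'|^2/(2\ell^2))$ and $K_{\rm se}=(\ln R/\ln\ln R)^n$. For the zero nominal model, every procedure that achieves safety has

$$N\ge c\,m\Big(\frac{m}{m+\ln K_{\rm se}}+\tau m\Big)K_{\rm se}.$$

A non-adaptive procedure that excites all inputs equally achieves identification with

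$$N\le Cm\big(1+\tau(m+\ln(K_{\rm se}/\delta))\big)K_{\rm se}.$$

*Proof.* See Appendix. ∎

The ratio of these bounds is at most $C(1+\ln(K_{\rm se}/\delta)/m)$. For fixed $\delta$, this is $O(1+\ln\ln R/m)$. For this kernel, then, aiming at safety rather than identification saves almost nothing in the worst case.

## VII. Conclusion

For Matérn kernels and inputs in a ball, we determined the worst-case number of measurements needed for a valid CBF chance constraint to be feasible at every state. The result is exact up to a logarithm, and up to a constant when $\sigma=0$ or $\delta=1/R$. Full excitation is needed only at a coarse resolution, provided that sampling is adaptive. The saving is lost, up to logarithms, for fixed data distributions and for the squared exponential kernel.

The results concern the pointwise constraint (2) on all of $\mathcal X$, not forward invariance itself. The model allows measurements at arbitrary states, and counts only the information in the $z_t$. Our constants grow quickly with $n$ and $\nu$, and we do not claim that the number of unsafe measurements in Theorem 2 is optimal. Whether the same rate can be attained along a single safe trajectory remains open.

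## Appendix

### An information inequality

**Lemma 4.** Let $\zeta$ be uniform on $\{\pm1\}^M$, let $w\sim\mathcal N(0,I_M)$ be independent of it, and let $\theta>0$. A learner adaptively chooses $q_1,\dots,q_N\in\mathbb R^M$ and observes $q_t^T(\zeta+\theta w)+\xi_t$. Suppose that it returns $h$ with $|h|\le1$ and $\mathbb E\,h^T\zeta\ge\frac25\sqrt M$. Then

$$\mathbb E\sum_t|q_t|^2\ge\frac{\sigma^2M}{40},\qquad\mathbb E\,\#\{t:q_t\ne0\}\ge\frac{\theta^2M}{40}.$$

*Proof.* Let $\mathcal T$ be any transcript that determines $h$, and let $\mathbb P_\zeta$ be its law given $\zeta$. Let $\zeta^j$ be $\zeta$ with coordinate $j$ flipped. The number $d_j=\mathbb E\big|\mathbb E[\zeta_j\mid\mathcal T]\big|$ is the total variation distance between the laws of $\mathcal T$ given $\zeta_j=1$ and given $\zeta_j=-1$. Convexity and Pinsker's inequality give $d_j^2\le\frac12\mathbb E\,\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta^j})$. Also,

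$$\mathbb E\,h^T\zeta\le\Big(\sum_j\mathbb E\big(\mathbb E[\zeta_j\mid\mathcal T]\big)^2\Big)^{1/2}\le\Big(\sum_jd_j\Big)^{1/2}\le\Big(M\sum_jd_j^2\Big)^{1/4}.$$

Since $(2/5)^4\ge1/40$, we obtain

$$\frac M{40}\le\frac12\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta^j}). \tag{16}$$

For the first claim, we may assume $\sigma>0$. Let $\mathcal T$ consist of the seed, $w$ and the observations. The chain rule gives $\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta^j})=2\sigma^{-2}\mathbb E_\zeta\sum_tq_{tj}^2$. Substitute this into (16).

For the second claim, let $o_t$ be the unit vector obtained from $q_t$ by Gram–Schmidt. Set $o_t=0$ if $q_t$ lies in the span of the earlier queries. Let $\mathcal T$ consist of the seed, all the $\xi_t$, and the numbers $o_t^T(\zeta+\theta w)$. These determine the observations recursively.

Given $\zeta$ and the past, $w$ is still standard Gaussian on the orthogonal complement of the earlier queries. So for $o_t\neq0$, the next number has law $\mathcal N(o_t^T\zeta,\theta^2)$. The divergence is therefore $2\theta^{-2}\mathbb E_\zeta\sum_to_{tj}^2$. Now use (16) and $\sum_t|o_t|^2\le\#\{t:q_t\ne0\}$. ∎

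### Proof of Lemma 3

Identify $V$ with $\mathbb R^r$, and put $M=rK$. Split $\zeta$ and $w$ from Lemma 4 into $K$ blocks of length $r$. Set

$$v_i=\frac{\zeta_i+\theta w_i}{\sqrt r},\qquad\theta=\frac{\sqrt r}{8\big(\sqrt r+\sqrt{2\ln(20K)}\big)}.$$

By (13), with probability at least $19/20$, $\theta|w_i|\le\sqrt r/8$ for all $i$. In that case $v$ is regular and the plant is admissible. With probability at least $9/10$, this holds and the procedure also succeeds. Then (8) gives $\zeta_i^TP_V\pi(\bar x_i)\ge\frac58\sqrt r$ for every $i$.

Let $h=K^{-1/2}(P_V\pi(\bar x_i))_{i\le K}$. Then $|h|\le1$ and

$$\mathbb E\,h^T\zeta\ge\big(\tfrac9{10}\cdot\tfrac58-\tfrac1{10}\big)\sqrt M\ge\tfrac25\sqrt M.$$

After subtracting the known value $a(x_t)$, each measurement has the form required by Lemma 4, with

$$q_t=\frac{8\varepsilon\omega(x_t)}{\sqrt r}\big(\varphi_i(x_t)P_Vu_t\big)_{i\le K}.$$

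The first conclusion of Lemma 4 gives (9). The second gives (10), because $\theta^2\ge r/(128(r+2\ln(20K)))$. ∎

### Proof of Theorem 1

*Bumps.* Fix a smooth $\psi:\mathbb R^n\to[0,1]$, compactly supported in $(-1,1)^n$, with $\psi(0)=1$. Divide $\mathcal X$ into $I^n$ congruent cubes with centers $\bar x_i$, and let $\varphi_i(x)=\psi(I(x-\bar x_i))$. The supports are disjoint. So for integers $j\ge0$ and vectors $v_i$,

$$\Big\|\sum_i\varphi_iv_i\Big\|_{H^j(\mathbb R^n)}^2\le C(j)\,I^{2j-n}\sum_i|v_i|^2.$$

Interpolating between $j=0$ and $j=\lceil s\rceil$ bounds the squared $H^s$ norm by $CI^{2\nu}\sum_i|v_i|^2$. The same holds with $\varphi_i^2$ in place of $\varphi_i$, and constants belong to $H^s(\mathcal X)$.

Hence a regular plant (7) with $\omega=1$, built from $K$ of these bumps, has norm at most $C_0\varepsilon\sqrt K I^\nu$. Enlarge $C_0$ so that the plants $(10\varepsilon,0)$ and $(10\varepsilon,2\varepsilon\varphi_ie_j)$ have norm at most $C_0\varepsilon I^\nu$. Put

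$$I_{\rm c}=\lfloor(R/C_0)^{1/s}\rfloor,\qquad I_{\rm f}=\lfloor(R/C_0)^{1/\nu}\rfloor.$$

With $I=I_{\rm c}$, the plants using all the bumps are admissible. With $I=I_{\rm f}$, the plants using any single bump are admissible. Moreover, $I_{\rm c}^n=\Theta(K_{\rm c})$ and $I_{\rm f}^n=\Theta(K_{\rm f})$.

*A testing inequality.* Suppose that an event has probability at least $1/2$ under $\mathbb P$ and at most $\delta$ under $\mathbb P'$. Data processing gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\tfrac12\ln\tfrac1\delta-\ln2\ge\tfrac14\ln\tfrac1\delta. \tag{17}$$

*The fine term.* Take $I=I_{\rm f}$, and let $\mathbb P_0$ be the law of the experiment for the plant $(10\varepsilon,0)$. Fix a cube with interior $S$ and center $\bar x$. Let $N_S$ count the measurements in $S$.

For one of the choices $v=\pm e_1$, the event $\mathcal A=\{v^T\pi(\bar x)<3/4\}$ satisfies $\mathbb P_0(\mathcal A)\ge1/2$. Let $\mathbb P_v$ be the law for the plant (7) with this $v$ and the single bump in $S$. By (8), $\mathbb P_v(\mathcal A)\le\delta$.

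The two plants agree outside $S$. Therefore $\mathbb P_0(\mathcal A,N_S=0)=\mathbb P_v(\mathcal A,N_S=0)\le\delta$, and so $\mathbb E_0N_S\ge9/20$. Inside $S$, their mean observations differ by at most $24\varepsilon$. For $\sigma>0$ this gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le288\,\mathbb E_0N_S/\tau$. Applying (17) and summing over the cubes, we get

$$N\ge c\big(1+\tau\ln\tfrac1\delta\big)K_{\rm f}.$$

*The coarse term.* Apply Lemma 3 with $I=I_{\rm c}$, $K=I_{\rm c}^n$ and $V=\mathbb R^m$. The left sides of (9) and (10) are at most $N$. So (9) gives $N\ge c\tau m^2K_{\rm c}$.

If $m\ge\ln(20K)$, then (10) gives $N\ge cmK_{\rm c}$. Otherwise $mK_{\rm c}\le CK_{\rm f}$, and the fine term gives the same conclusion. Averaging these bounds proves (11).

*Identification.* We may assume $\sigma>0$. Take $I=I_{\rm f}$, and let $\mathbb P_{ij}$ be the law for the plant $(10\varepsilon,2\varepsilon\varphi_ie_j)$. The event $|\hat\Phi(\bar x_i)-(10\varepsilon,0)|\le\varepsilon/2$ has probability at least $1-\delta$ under $\mathbb P_0$, and at most $\delta$ under $\mathbb P_{ij}$. By (17),

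$$\tfrac14mI_{\rm f}^n\ln\tfrac1\delta\le\sum_{i,j}\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})=\frac2\tau\,\mathbb E_0\sum_t\sum_i\varphi_i(x_t)^2|u_t|^2\le\frac{2N}\tau.\qquad∎$$

### Proof of Theorem 4

Use the $I_{\rm f}^n$ cubes from the preceding proof. For a non-adaptive procedure, $A_S$ and $\mathbb EN_S$ do not depend on the plant.

Apply Lemma 3 with the single bump in $S$. Let $V$ be spanned by eigenvectors for the $r$ smallest eigenvalues of $A_S$. Then (9) gives

$$r\lambda_r(A_S)\ge\operatorname{tr}(P_VA_S)\ge\tau r^2/2560.$$

Next suppose $\sigma>0$, let $e$ be a unit vector, and compare the single-bump plants with $v=e$ and $v=-e$. By (8), the event $\{e^T\pi(\bar x)\ge3/4\}$ has probability at least $1-\delta$ for the first, and at most $\delta$ for the second. Their divergence is at most $128\,e^TA_Se/\tau$. So (17) gives $\lambda_1(A_S)\ge\tau\ln(1/\delta)/512$. The two estimates together prove (15).

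Now $\mathbb EN_S\ge\operatorname{tr}A_S\ge c\tau m(m+\ln\frac1\delta)$. Also, (10) with $K=1$ and $r=m$ gives $\mathbb EN_S\ge cm$. Summing over $S$ proves the lower bound on $N$.

For the converse, call Excite on every cube of level $J$, and interpolate the nodal estimates of $\Phi$. This takes $2^{Jn}D(2m+1)T_1$ measurements. All calls are accurate with probability at least $1-\delta$. By (4) and (5), the error on each cube $S$ is then at most $\varepsilon/16+\operatorname{err}_S(\Phi)\le\varepsilon/2$. ∎

### Proof of Theorem 5

Put $\omega_0(x)=e^{-|x|^2/(2\ell^2)}$ and $W=e^{n/(2\ell^2)}$. The RKHS consists of the functions $\omega_0\sum_\alpha c_\alpha x^\alpha$ for which the following norm is finite [19]:

$$\Big\|\omega_0\sum_\alpha c_\alpha x^\alpha\Big\|_k^2=\sum_\alpha\alpha!\,\ell^{2|\alpha|}|c_\alpha|^2. \tag{18}$$

We use four classical facts about polynomials on $[-1,1]$ [20], [21]. Let $t_1,\dots,t_d$ be the zeros of the Chebyshev polynomial of degree $d$.

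- **(a)** The Hermite–Fejér basis polynomials $H_1,\dots,H_d$ have degree less than $2d$. They are nonnegative, sum to one, and satisfy $H_j(t_j)=1$.
- **(b)** The Lagrange basis polynomials at these nodes satisfy $\sum_jl_j^2\le2$.
- **(c)** A polynomial of degree less than $d$ is bounded by $\sqrt2$ times its largest absolute value at the $2d$ Chebyshev zeros.
- **(d)** A polynomial of degree at most $q$ that is bounded by one has coefficients bounded by $3^q$.

*Lower bound.* In (7), take $\omega=W\omega_0$, and let the $\varphi_i$ be the $K=d^n$ tensor products of the $H_j$. They have the required properties by (a).

For regular $v$, we have $(a,b)=\varepsilon W\omega_0\,p$. Here $p$ is a vector polynomial of degree at most $4d$ in each variable, and $|p|\le19$ on $\mathcal X$. Apply (d) in each variable to every scalar projection of $p$. Each coefficient vector of $p$ then has norm at most $19\cdot3^{4dn}$. By (18),

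$$\|(a,b)\|_k^2\le\varepsilon^2W^2(4d+1)^n\big((4d)!\big)^n\max\{1,\ell\}^{8dn}\,19^2\,3^{8dn}\le\varepsilon^2e^{Cd\ln(2d)}.$$

This is at most $\eta^2$ for $d=\lfloor c\ln R/\ln\ln R\rfloor$ with $c$ small. Then $K=\Theta(K_{\rm se})$, and Lemma 3 with $V=\mathbb R^m$ gives the lower bound.

*Upper bound.* Write $\Psi=\Phi/\omega_0=\sum_\alpha c_\alpha x^\alpha$. By (18) and Cauchy–Schwarz, the terms with $|\alpha|\ge d$ have a sum that is bounded on $\mathcal X$ by

$$\eta\Big(\sum_{j\ge d}\frac{(n/\ell^2)^j}{j!}\Big)^{1/2}\le\frac{\eta C^d}{\sqrt{d!}}.$$

Interpolation on the tensor Chebyshev grid with $d^n$ nodes reproduces the remaining terms. By (b), its Lebesgue constant is at most $(2d)^{n/2}$. The interpolation error for $\Psi$ is thus at most $(1+(2d)^{n/2})\eta C^d/\sqrt{d!}$. This is at most $\varepsilon/4$ for $d=\lceil C_3\ln R/\ln\ln R\rceil$ with $C_3$ large.

At each node, measure each of $0,\pm e_1,\dots,\pm e_m$ exactly $T$ times. Estimate $\Phi$ as in Excite, divide by $\omega_0$, and interpolate to obtain $\hat\Psi$. The noise contributes a vector polynomial of degree less than $d$ in each variable. By (b), its value at any point is a centered Gaussian with covariance at most $(2^nW^2\sigma^2/T)I$. By (c), its supremum is at most $2^{n/2}$ times its maximum over $(2d)^n$ fixed points.

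Take $T=\lceil1+C\tau(m+\ln(K_{\rm se}/\delta))\rceil$. By (13) and a union bound, this supremum is at most $\varepsilon/4$ with probability at least $1-\delta$. Since $\omega_0\le1$, the estimate $\hat\Phi=\omega_0\hat\Psi$ has error at most $\varepsilon/2$. It uses $d^n(2m+1)T$ measurements. ∎
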